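# Nine Layers Suffice: The Depth of Integer Discrete Flows on the Infinite Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how deep an integer discrete flow must be when it acts on all of $\mathbb Z^d$. The flexibility of these flows has been attributed to the infinite lattice, but the argument for it covers only data with finite support. We start with factorization. For a fixed split into two parts of dimension at least two, seven additive coupling layers factorize every distribution that vanishes at infinitely many points, and six do not. We then show that nine layers realize every permutation of $\mathbb Z^d$, and seven do not. Hence the number of times a given part must be updated is exactly four in the worst case. Finally, we characterize the distributions on $\mathbb Z^d$ that an integer discrete flow can factorize.

## 1 Introduction

A normalizing flow for discrete data can only permute probability masses, and on a finite alphabet this can prevent it from reaching a factorized base distribution (Papamakarios et al., 2019). Van den Berg et al. (2021) showed that integer discrete flows (Hoogeboom et al., 2019) escape this obstruction. Their data occupy a finite box in $\mathbb Z^d$, and $2(d-1)$ additive coupling layers use the empty space around the box to flatten it onto one axis.

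The model itself is defined on the whole lattice, where there may be little or no empty space. Moreover, a coupling layer cannot move one point without moving an infinite fibre along with it. In this paper we ask how much flexibility survives in this setting, and at what depth. We find the exact depth needed for flattening (Theorem 1). We then show that nine layers realize every permutation of the lattice, so that permuting masses is the only limitation left (Theorem 2). This bound is within one layer of optimal. We do not determine whether eight layers suffice.

## 2 Related work

**Expressivity of flows:** Tran et al. (2019) use coupling layers modulo $K$. There, counting the possible layers shows that with an even split most permutations need depth of order at least $K^{d/2}$. Koehler et al. (2021) give constant depth bounds for representing linear maps by continuous affine couplings.

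**Slides:** Additive coupling layers with arbitrary translation functions are known in combinatorics as slides. Abért & Keleti (2002) proved that every permutation of $\mathbb R^2$ is a product of 209 slides; see also Abért (2002). Komjáth (2002) proved that, for an infinite abelian group $A$, five slides carry any subset of $A\times A$ with infinite complement into the diagonal. The construction in Theorem 1 is a version of this result for unequal parts and a prescribed first layer, and our addition there is the matching lower bound. To our knowledge, the bounds for arbitrary permutations obtained along this route are of the order of a hundred layers.

**Larger families of layers:** Short decompositions are known for more powerful factors, such as arbitrary abelian subgroups (Elliott & Levine, 2026). Salo (2019) showed that four alternations suffice if every row and column may be permuted arbitrarily. His example in which one line carries almost everything has the same shape as the hard permutation in Theorem 2.

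**Feistel networks:** An additive coupling flow is a Feistel network. Completing a partial computation by adapting two round functions is a standard idea in indifferentiability proofs (Coron et al., 2008; Holenstein et al., 2011; Dai & Steinberger, 2016), and we use it too. Those proofs match a random permutation on few points, whereas we must match a worst-case permutation everywhere. The cancellation in our lower bound is related to the five-round attack of Coron et al. (2008).

## 3 Background: additive coupling layers

Fix a split $d=m+n$ with $m,n\ge1$, and write $A=\mathbb Z^m$, $B=\mathbb Z^n$ and $\mathbf x=(\mathbf x_a,\mathbf x_b)\in A\times B$. A *flow of depth $k$* updates the two parts alternately, starting with $\mathbf x_b$:

$$u_0=\mathbf x_b,\qquad u_1=\mathbf x_a,\qquad u_{i+1}=u_{i-1}+t_i(u_i)\quad(1\le i\le k).\tag{1}$$

Here $u_i\in A$ for odd $i$ and $u_i\in B$ for even $i$. The output consists of $u_k$ and $u_{k+1}$, with the component in $A$ written first. As in the analysis of van den Berg et al. (2021), the integer-valued translations $t_i$ are arbitrary functions.

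Each layer is invertible, so every pair $(u_i,u_{i+1})$ is a coordinate system on $\mathbb Z^d$. A flow can be made deeper by appending zero translations. Our upper bounds remain valid if the split may change between layers, while the lower bounds concern a fixed split.

## 4 How many layers does it take to factorize a distribution?

A flow *factorizes* a distribution if the $d$ output coordinates are independent. This holds in particular if the support is mapped into a coordinate axis.

For finite support, three layers are enough. The first makes $u_2$ injective on the support, the second writes an index for each point into one coordinate of $u_3$ and clears the others, and the third sets $u_4=0$. Infinite support costs four more layers.

**Theorem 1.** *Let $k=7$ if $n\ge2$, and $k=6$ if $n=1$. If a distribution on $\mathbb Z^d$ vanishes at infinitely many points, then a flow of depth $k$ maps its support into a coordinate axis. There is such a distribution that no flow of smaller depth factorizes.*

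The four extra layers spread out the zeros until every fibre contains only finitely many support points. The lower bound uses a long, thin strip in the coordinates $(u_3,u_4)$, on which $u_3$ and $u_5$ both take few values. See Appendix A for the proof.

## 5 Can a flow of bounded depth permute the whole lattice?

If a distribution has full support and distinct masses, a prescribed rearrangement fixes the destination of every lattice point. No point is then available as empty space.

**Theorem 2.** *For all $m,n\ge1$, every permutation of $\mathbb Z^d$ is a flow of depth nine. Some permutation of $\mathbb Z^d$ is not a flow of depth seven.*

A flow of depth nine updates $\mathbf x_a$ four times. Any sequence of layers that updates $\mathbf x_a$ at most three times reduces to depth seven, by merging consecutive layers of the same kind and inserting zero layers. Thus four updates of $\mathbf x_a$ are necessary and sufficient.

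The lower bound is proved in Appendix B. For the upper bound, let $\pi$ be the target, put $\Omega=\mathbb Z^d$, and for $\mathbf x\in\Omega$ with $\mathbf y=\pi(\mathbf x)$ define

$$v_0=\mathbf x_a,\qquad v_1=\mathbf x_b+t_1(\mathbf x_a),\qquad v_7=\mathbf y_b-t_9(\mathbf y_a),\qquad v_8=\mathbf y_a.$$

Both $(v_0,v_1)$ and $(v_8,v_7)$ are coordinate systems on $\Omega$. We use the outer layers to put them in general position. Below, tending to $\infty$ means leaving every finite set, and tending to an element of $A$ means being eventually equal to it.

**Lemma 3.** *The functions $t_1,t_9$ can be chosen so that the following statements hold, together with their mirror images under $v_i\leftrightarrow v_{8-i}$.*

- **(L1)** *For each finite $F\subset B$, only finitely many pairs $\omega,\omega'\in\Omega$ satisfy $v_1(\omega),v_1(\omega')\in F$, $\;v_7(\omega)=v_7(\omega')$ and $v_0(\omega)\ne v_0(\omega')$.*
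- **(L2)** *There is $s\in A\cup\{\infty\}$ such that, for every $g\in B$, some sequence in $\Omega$ has $v_7=g$, $\;v_8\to\infty$ and $v_0\to s$.*

We write $s'$ for the constant in the mirror image of (L2).

**Lemma 4.** *Under the conclusions of Lemma 3, there are functions $f_1,\dots,f_7$ such that the recursion $v_{i+1}=v_{i-1}+f_i(v_i)$ carries $(v_0(\omega),v_1(\omega))$ to $(v_7(\omega),v_8(\omega))$ for every $\omega\in\Omega$.*

Taking $t_{i+1}=f_i$ gives the nine layers. The lemmas are proved in Appendices C and D. We define the $f_i$ a few values at a time. Each new value affects infinitely many inputs, so completing one computation can endanger others. We prevent conflicts by keeping the unfinished computations arranged in a forest, with at most one advanced computation in each tree.

**Corollary 5.** *An integer discrete flow can factorize a distribution $p$ on $\mathbb Z^d$ if and only if $p$ vanishes at infinitely many points or is a rearrangement of a strictly positive product distribution. Depth nine then suffices.*

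Indeed, a product distribution on $\mathbb Z^d$ that has one zero has infinitely many, and flows preserve the number of zeros. The converse follows from Theorems 1 and 2.

## 6 Conclusion

In this paper we extended the analysis of integer discrete flows from finite boxes to the whole lattice. We found the exact depth needed to factorize distributions with infinitely many zeros. We also showed that arbitrary permutations need exactly four updates of a given part, and a total depth of eight or nine. Deciding between these two values remains open. Our translations are unrestricted, so the results describe what the layer structure can express and say nothing about network size or training.

# Supplementary Material

## A Depth of factorization

*Proof of Theorem 1, upper bound.* Let $S$ be the support and $T$ its infinite complement. Translations that we do not specify are zero.

*Layer 1.* We make $u_2(T)$ infinite. If infinitely many points of $T$ share a value of $u_1$, this is automatic. Otherwise, take infinitely many points of $T$ with distinct $u_1$, and choose $t_1$ to give them distinct $u_2$.

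*Layer 2.* Take points $\tau_c\in T$, indexed by $c\in A$, with distinct $u_2$. Choose $t_2$ so that $u_3(\tau_c)=c$.

*Layers 3 and 4.* Enumerate $A=\{a_1,a_2,\dots\}$ and $B=\{b_1,b_2,\dots\}$. Choose the values $t_4(b_l)$ successively so that the finite sets $C_l=\{a_j-t_4(b_l):j\le l\}$ are disjoint. For $c\in C_l$, set $t_3(c)=b_l-u_2(\tau_c)$. Whenever $j\le l$, the point with $(u_4,u_5)=(b_l,a_j)$ is now one of the $\tau_c$. Hence each level set of $u_5$ contains only finitely many points of $S$.

*Layer 5.* Shift these finite sets one at a time so that $u_6$ is injective on $S$.

*Layers 6 and 7.* By the choice of $t_6$ we can now prescribe $u_7$ arbitrarily on $S$. If $n=1$, prescribe $u_7=0$ and stop. Otherwise, prescribe distinct multiples of the first basis vector, and choose $t_7$ so that $u_8=0$ on $S$. ∎

**Strips.** Both lower bounds use the following count. Let $e=(1,\dots,1)\in B$, fix a flow and an integer $N$, and let $F\subset A$ be a growing cube. The strip

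$$\Sigma_N=\{\mathbf x:\ u_3\in F,\ u_4\in\{e,2e,\dots,Ne\}\}$$

has $N|F|$ points. On it, $u_5$ lies in $F'=F+\{t_4(e),\dots,t_4(Ne)\}$, and $|F'|=(1+o(1))|F|$.

If $u_1=0$, then $u_0=u_4-t_3(u_3)-t_1(0)$. For fixed $u_3$, at most one of the $N$ values of $u_4$ puts this expression in the sublattice $NB$. Therefore

$$\#\{\mathbf x\in\Sigma_N:u_1=0,\ u_0\in NB\}\le|F|.\tag{2}$$

For a flow of depth seven, the same argument with $u_8=u_4+t_5(u_5)+t_7(0)$ gives

$$\#\{\mathbf x\in\Sigma_N:u_7=0,\ u_8\in NB\}\le|F'|.\tag{3}$$

*Proof of Theorem 1, lower bound.* Let $S$ be the complement of $\{0\}\times3B$, and give its $j$-th point a mass proportional to $2^{-2^j}$. No four distinct points of $S$ have masses satisfying $p_1p_2=p_3p_4$. A product distribution with two nondegenerate factors does have four such points in its support. So a factorizing flow must map $S$ into a line parallel to an axis.

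Consider a flow of depth $k-1$. By (2), $\Sigma_3$ contains at least $2|F|$ points of $S$. For large $F$, two of them share $u_5$, so their values of $u_6$ differ by $\pm e$ or $\pm2e$. If $n\ge2$, this difference is not parallel to an axis, and $u_6$ is part of the output.

If $n=1$, the output is $(u_5,u_6)$. We have just seen that $u_6$ is not constant on $S$. Neither is $u_5$, because each of its values occurs at most three times in $\Sigma_3$. In both cases the flow does not factorize the distribution. ∎

## B Seven layers do not suffice

*Proof of Theorem 2, lower bound.* Fix $a\in A\setminus\{0\}$ and enumerate $B\setminus7B=\{b_1,b_2,\dots\}$. Choose positive integers $\nu_1<\nu_2<\cdots$ such that the points $b_j+2^{\nu_j}e$ are distinct, and set

$$\varphi(0,b_j)=(a,\ b_j+2^{\nu_j}e).$$

Extend $\varphi$ to a bijection $\{0\}\times B\to(A\setminus\{0\})\times B$ by mapping $\{0\}\times7B$ onto the infinite remainder. Let $\pi$ equal $\varphi$ on $\{0\}\times B$ and $\varphi^{-1}$ elsewhere.

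Suppose that $\pi$ has depth seven. By (1),

$$u_8-u_0=t_1(u_1)+t_3(u_3)+t_5(u_5)+t_7(u_7).$$

Regard each point of $\Sigma_7$ as an edge between $u_3\in F$ and $u_5\in F'$ in a bipartite multigraph. An input $(0,b_j)$ satisfies

$$t_3(u_3)+t_5(u_5)=2^{\nu_j}e-t_1(0)-t_7(a).$$

Take the alternating sum of this identity around a cycle of such edges, allowing cycles of length two. The left sides cancel, and so do the constants. What remains is a vanishing signed sum of distinct powers of two, which is impossible. These edges therefore form a forest, and there are at most $|F|+|F'|$ of them.

The same bound holds for the inputs $\varphi(0,b_j)$, for which the right side is $-2^{\nu_j}e-t_1(a)-t_7(0)$. Every other point of $\Sigma_7$ is counted in (2) or (3). Hence

$$7|F|\le3(|F|+|F'|)=(6+o(1))|F|,$$

a contradiction. ∎

## C The two outer layers

*Proof of Lemma 3.* Call the level sets of $v_0$ *input columns* and those of $v_8$ *output columns*. They do not depend on $t_1,t_9$. To *shift* a column is to choose the corresponding value of $t_1$ or $t_9$, which determines $v_1$ or $v_7$ on it. A point is *settled* once both of its columns have been shifted.

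At each stage, finitely many columns have been shifted and a finite set $F\subset B$ is *protected*. A *clash* is a pair of settled points as in (L1), or its mirror image, for this $F$.

Consider an unshifted input column $C$, and define the following finite sets:

- $Q$ consists of the points for which $v_1$ or $v_7$ is determined and lies in $F$.
- For $j=1,7$, the set $F_j$ consists of $F$ and the determined values of $v_j$ on $Q$.
- $E$ consists of the points whose $v_7$ is determined and lies in $F_7$.

Suppose that shifting $C$ creates a clash $\omega,\omega'$, with $\omega\in C$. Then $\omega'\notin C$: in (L1) the two points have different $v_0$, and in the mirror image they are distinct but have the same $v_1$. So $\omega'$ was already settled and belongs to $Q$. In either case it follows that $\omega\in E$ and $v_1(\omega)\in F_1$. This proves two statements, which by symmetry also hold for output columns:

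1. For a given column, all but finitely many shifts create no clash.
2. For all but finitely many columns, no shift creates a clash.

Choose one point in each output column. Pass to an infinite subset $W$ on which $v_0$ is either constant, with value $s$, or injective, in which case put $s=\infty$. Define $W'$ and $s'$ symmetrically. Now interleave the following countably many tasks.

- Protect each element of $B$.
- Shift each column that is still unshifted, using statement 1.
- For each $g\in B$, infinitely often, use statement 2 to shift a new output column so that its point in $W$ receives $v_7=g$. Do the same for input columns, $W'$ and $v_1$.

The last tasks give (L2) and its mirror image. Any finite $F$ is protected from some stage on. At that stage it has finitely many clashes, and it acquires no more. This gives (L1) and its mirror image. ∎

## D The seven inner layers

This appendix proves Lemma 4.

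### D.1 Cells, arcs and trails

A *cell of type $i$* is a possible argument of $f_i$, tagged with $i$. Types are read modulo 7. We join cells by directed *arcs*, each of which has a label at both of its cells.

- For cells $c,c'$ of types $i,i+1$ with $1\le i\le6$, there is one arc $c\to c'$. Its label is $c'$ at $c$, and $c$ at $c'$.
- Each $\omega\in\Omega$ is an arc from the type 7 cell $v_7(\omega)$, where its label is $v_8(\omega)$, to the type 1 cell $v_1(\omega)$, where its label is $v_0(\omega)$.

At a cell $c$, every possible label $a$ belongs to exactly one outgoing arc and one incoming arc. Write $c^+[a]$ and $c^-[a]$ for the cells at their other ends. Thus $c^\pm[a]=a$ unless the arc belongs to $\Omega$.

By (L1) and its mirror image, only finitely many arcs join two given cells, and the following holds for either sign.

**(★)** Let $F$ and $\Phi$ be finite sets of cells. For all $a$ outside a finite set and all $c,c'\in F$ of the same type, we have $c^\pm[a]\notin\Phi$, and $c^\pm[a]=c'^{\pm}[a']$ implies $a'=a$.

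A *table* assigns values $f(c)$ to finitely many cells, which we call *filled*. The others are *empty*. A filled cell $c$ connects its incoming arc with label $a$ to its outgoing arc with label $a+f(c)$. This is the recursion of Lemma 4.

These connections partition the arcs into maximal *trails*. The *length* of a trail is the number of times it passes through a filled cell. A trail is either closed, or open with two empty cells as its *ends*. Our goal is to fill all cells so that every trail is closed of length 7.

The *end graph* $G$ is the finite undirected multigraph with one edge for each open trail of length 2 or 3, joining its two ends. Its vertices are these ends. An edge is *short* if its trail has length 2, and *long* if it has length 3.

If $s\ne\infty$, we call the type 2 cells $s+f(c)$ *blocked*, where $c$ runs over the filled cells of type 1. If $s'\ne\infty$, the type 6 cells $s'-f(c)$ are also blocked, where $c$ runs over the filled cells of type 7.

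A table is *good* if:

- **(T1)** Distinct filled cells of the same type have distinct values.
- **(T2)** Every trail is closed of length 7, or open of length at most 3.
- **(T3)** $G$ is a forest, with at most one long edge in each component.
- **(T4)** Every long edge through cells of types $3,4,5$ has an unblocked end.

The empty table is good. The setting is invariant under the *reflection* that reverses arcs, replaces type $i$ by $8-i$, negates values and exchanges $s$ with $s'$. Below, *large* means outside a finite set determined by earlier choices.

### D.2 Filling one cell

**Claim 1.** *Let $r$ be an empty cell of a good table, and suppose that it does not lie in a component of $G$ with a long edge. Giving $r$ a large value produces a good table.*

*Proof.* Let $\Phi$ consist of $r$, the filled cells, the blocked cells, the vertices of $G$, and the ends of all trails of positive length that have $r$ as an end. This set is finite. Let $f(r)=X$ be large, so that (T1) holds.

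An arc from a filled cell into $r$, with label $a$ at $r$, now continues to $r^+[a+X]$. An arc from $r$ to a filled cell continues backward to $r^-[a-X]$. By (★), these finitely many cells are distinct and lie outside $\Phi$.

Each trail of positive length at $r$ therefore grows by one and receives a new end of its own. The edges at $r$ become long and are detached from one another. Trails of length 1 at $r$ become pendant short edges. This proves (T2) and (T3).

A new long edge of types $3,4,5$ arises only if $r$ has type 3 or 5. In that case the blocked set is unchanged, and the new end is unblocked. If $r$ has type 1 or 7, any newly blocked cell is large and lies outside $\Phi$. Thus (T4) holds. ∎

### D.3 Closing a long edge

**Claim 2.** *Let $P$ be a long edge of a good table. There is a good extension in which $P$ is closed. In it, every other edge that met $P$ has become long and kept its other end, and all remaining old edges are unchanged.*

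*Proof.* Let $P$ run from the empty cell $y$ to the empty cell $x$. If $x$ has type $i$, then $y$ has type $i+3$. Reflection replaces $i$ by $5-i$ modulo 7, so we may assume that

$$i\in\{1,3,6,7\}.$$

If $i=6$, then (T4) and reflection also let us assume that $y$ is unblocked.

Call the currently filled cells *old*. Let $\Phi$ be the finite set consisting of the old cells, the blocked cells, the vertices of $G$, and the ends of all trails of positive length that have $x$ or $y$ as an end.

*The extension.* Choose a large $\alpha$ and put $z=x^+[\alpha]$. Then choose a large $\beta$ and put $w=z^+[\beta]$. By (★), $z$ tends to infinity with $\alpha$, and $w$ with $\beta$. In particular $z,w\notin\Phi$.

We close $P$ along $x\to z\to w\to y$. The last arc exists and is unique, because $w$ does not have type 7. Let $\xi,\zeta,\kappa$ be the incoming labels of this route at $x,z,w$, and let $\eta$ be the outgoing label of $P$ at $y$. Set

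$$f(x)=\alpha-\xi,\qquad f(z)=\beta-\zeta,\qquad f(w)=y-\kappa,\qquad f(y)=\eta-w.$$

Now $P$ is closed of length 7. Two cases need a more specific choice.

- If $i=7$, take $\alpha$ among the values of $v_8$ along the sequence in (L2) for $g=x$. Then $\zeta\to s$.
- If $i=6$, take $\beta$ in the same way for $g=z$. Then $\kappa\to s$.

*Property (T1).* The four new cells have different types, and $f(x),f(z),f(y)$ are large. If $i\ne6$, then $\kappa=z$, so $f(w)$ is large. If $i=6$ and $s=\infty$, it is again large. Otherwise $f(w)=y-s$, which is not an earlier value of $f_1$ because $y$ was unblocked.

*The affected trails.* By (★), the only arcs between new cells are the three used to close $P$. Also by (★), an arc from an old cell $c$ to $z$ has label $\alpha$ at $c$, and an arc from an old cell $c$ to $w$ has label $\beta$ at $c$.

Consider an arc outside $P$ between a new cell and an old cell $c$, and let $a$ be its label at the new cell. We follow its trail for one step, as listed below.

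| Row | Arc | Direction | Cell reached | Type |
|---|---|---|---|---|
| 1 | $c\to x$ | forward through $x$ | $x^+[\alpha+a-\xi]$ | $i+1$ |
| 2 | $y\to c$ | backward through $y$ | $y^-[w+a-\eta]$ | $i+2$ |
| 3 | $x\to c$ | backward through $x$ | $x^-[-\alpha+a+\xi]$ | $i-1$ |
| 4 | $c\to z$ | backward through $c$ | $c^-[\alpha-f(c)]$ | $i-1$ |
| 5 | $z\to c$ | backward through $z$ | $z^-[-\beta+a+\zeta]$ | $i$ |
| 6 | $c\to w$ | backward through $c$ | $c^-[\beta-f(c)]$ | $i$ |
| 7 | $c\to y$ | forward through $y$ | $y^+[-w+a+\eta]$ | $i+4$ |
| 8 | $w\to c$ | forward through $c$ | $c^+[w+f(c)]$ | $i+4$ |

Each bracket is $\pm\alpha$, $\pm\beta$ or $\pm w$, plus a term from a finite set that was fixed before this parameter. Within a row the brackets are distinct, because the labels $a$ are distinct or by (T1). Two rows of the same type have opposite leading signs, so their brackets are also distinct.

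By (★), the listed cells are therefore pairwise distinct and lie outside $\Phi$. They differ from $z$ and $w$, since $a\ne\xi$ in row 1 and $a\ne\eta$ in row 2. Hence all listed cells are empty.

*Trails through $x$ or $y$.* By (T2) and (T3), no old trail other than $P$ has both $x$ and $y$ as ends, and every other old trail at $x$ or $y$ has length at most 2. If such a trail has positive length, its other end lies in $\Phi$ and stays empty. By rows 1, 2, 3 and 7, the trail grows by one and receives a listed end.

In $G$, this deletes $P$, detaches its neighbouring edges from one another and makes them long, and adds pendant short edges. The result is a forest with at most one long edge per component.

*Trails through $z$ or $w$.* Since $z,w\notin\Phi$, an old trail of positive length at $z$ or $w$ has length 1, and its other end is neither $x$ nor $y$. That end is not $z$ or $w$ either, because the ends of a trail of length 1 have types differing by 2. So, apart from $P$, a trail through $z$ or $w$ contains that cell, at most one old cell on each side, and no other filled cell. By row 5, length 3 can occur only with $w$ in the middle.

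Such a trail has one listed end if it has length 2, and two listed ends if it has length 3. These ends come from rows 4, 5, 6 and 8, and have types in $\{i-1,i,i+4\}$. The other ends of the trails of length 2 have types in $\{i+1,i+2,i+3\}$. The two sets of types are disjoint modulo 7, so each of these listed ends belongs to exactly one edge.

These trails therefore add only pendant short edges and isolated long edges. This proves (T2), (T3) and the assertion about old edges.

*Property (T4).* Any cell newly blocked by $f(x)$, or by $f(z)$ when $i=6$, is large. The only other possibilities require $s\ne\infty$. They are $s+f(z)=w$ when $i=7$, and $s+f(w)=y$ when $i=6$, and both of these cells are now filled. So the surviving old long edges keep their unblocked ends.

A new long edge has $w$ in the middle, or has $x$ or $y$ as its first or last filled cell. For our four values of $i$, the cell $w$ never has type 4, and neither $x$ nor $y$ has type 5. A new long edge of types $3,4,5$ must therefore begin with $x$, when $i=3$, or with $y$, when $i=7$. Its type 2 end is listed, so it lies outside $\Phi\cup\{w\}$. In these two cases no type 2 cell other than $w$ becomes blocked. Thus this end is unblocked. ∎

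### D.4 Passing to the limit

*Proof of Lemma 4.* We first show that any empty cell $r$ of a good table is filled in some good extension. If $r$ is not in a component with a long edge, apply Claim 1. Otherwise, close that long edge by Claim 2. Either this fills $r$, or the first edge on the path towards $r$ becomes long. In the second case the distance from $r$ to the long edge of its component drops by one. So $r$ is filled after finitely many repetitions.

Enumerate all cells and fill them in turn, starting from the empty table. The union of the resulting tables defines $f_1,\dots,f_7$ everywhere.

Take any $\omega\in\Omega$ and follow its trail forward. At some finite stage the next four cells on it are filled. By (T2), the trail is then closed of length 7, so it returns to $\omega$ after one cell of each type. This says that the recursion carries $(v_0(\omega),v_1(\omega))$ to $(v_7(\omega),v_8(\omega))$. ∎
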